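# Lower bounds for steering the central path to the analytic center in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path in semidefinite optimization (SDO) need not converge to the analytic center of the optimal set. Halická, de Klerk and Roos showed that the dual path does so for convex quadratic constraints, and that the shifts caused by two hyperbolic constraints may cancel. We ask whether a compact feasible set can always be redescribed, by a linear matrix inequality in the same variables, so that the dual path converges to the analytic center for every objective. The answer is no. We give a set in $\mathbb R^4$ for which every description fails for one of four fixed objectives. We then construct a set in $\mathbb R^{3d+1}$ that has a description of order $6d+1$, but needs order at least $(1+1/(2\varepsilon))^d$ if every limit point is to lie within Hilbert distance $\ln(1+\varepsilon)$ of the analytic center. For $0<\varepsilon\le1$, order $12\lceil18/\varepsilon\rceil^d$ suffices for this set. Finally, order $(2+3/\varepsilon)^n$ suffices for every compact set with a strictly feasible description of order $n$.

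**Key words:** Semidefinite optimization, central path, analytic center, redundant constraints, spectrahedron.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

We begin with the problems and the notation. The space of real symmetric $n\times n$ matrices is $S^n$, with inner product $M\bullet M'=\operatorname{trace}(MM')$, and $M^+$ is the pseudo-inverse of $M$. For $C,A^1,\dots,A^m\in S^n$ let

$$Z(y)=C-\sum_{i=1}^m y_iA^i,\qquad K=\{y\in\mathbb R^m: Z(y)\succeq0\}.$$

Two assumptions are in force throughout.

**Assumption 1.1** *The set $K$ is compact.*

**Assumption 1.2** *One has $Z(y)\succ0$ for some $y$.*

We call $Z$ a *description* of $K$ of *order* $n$. The same set has many descriptions, for instance those obtained by appending redundant diagonal blocks. A description and an objective $b\in\mathbb R^m$ give the pair of problems

$$(P):\ \min\{C\bullet X: A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\qquad (D):\ \max\{b^Ty: y\in K\}.$$

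For $\mu>0$, let $y(\mu)$ maximize $b^Ty/\mu+\ln\det Z(y)$ over the interior of $K$. Put $Z(\mu)=Z(y(\mu))$ and $X(\mu)=\mu Z(\mu)^{-1}$. Then $X(\mu)$ is strictly feasible for (P), and these points form the *central path*. We write $\mathcal D^*\subseteq K$ for the optimal set of (D), and $y^*$ for the limit of $y(\mu)$ as $\mu\downarrow0$. The *analytic center* $y^a$ maximizes the product of the nonzero eigenvalues of $Z(y)$ over the relative interior $\operatorname{ri}\mathcal D^*$. Both $y^*$ and $y^a$ depend on the description, whereas $\mathcal D^*$ does not.

Under strict complementarity one has $y^*=y^a$ [8], but in general the two points differ [5]. Halická, de Klerk and Roos [6] traced the difference to a Schur complement term that survives in the limit. The limit point was further characterized by Sporre and Forsgren [13] and, for a class of degenerate problems, by da Cruz Neto, Ferreira and Monteiro [2]. More recent work treats the convergence rate and the ramification of the path [1, 9], and normal forms of problems without strict complementarity [10]. These analyses of the path take the description as given.

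Two findings in [6] suggest that a better description might remove the difference. First, the usual description of convex quadratic constraints gives $y^*=y^a$ for every objective. Second, Example 3 of [6] has two hyperbolic constraints whose effects on the limit cancel. We will see that such a cancellation can even be produced by redundant constraints. In linear optimization, redundant constraints are known to give great freedom in shaping the central path [3].

To compare descriptions we use a distance that depends only on the set $\mathcal D^*$. If $y^*\ne y^a$, let $y^-,y^+$ be the endpoints of the chord of $\mathcal D^*$ through these points, in the order $y^-,y^*,y^a,y^+$, and put

$$\kappa(b)=\frac{\|y^a-y^-\|\,\|y^*-y^+\|}{\|y^*-y^-\|\,\|y^a-y^+\|}.$$

If $y^*=y^a$, put $\kappa(b)=1$. Thus $\ln\kappa(b)$ is the Hilbert distance between the two points in $\mathcal D^*$. The slacks at $y^*$ and $y^a$ of any valid linear inequality agree up to the factor $\kappa(b)$. We call a description *$\varepsilon$-centered* if $\kappa(b)\le1+\varepsilon$ for all $b$.

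In this paper we show that the failure of convergence to the analytic center can be a property of the feasible set itself. Section 4 gives a set, defined by four hyperbolic constraints, that has no $0$-centered description. Our main result, in Section 5, concerns a set $K_d$ with a description of order $6d+1$: all its $\varepsilon$-centered descriptions have order at least $(1+1/(2\varepsilon))^d$. In Section 6 we show that the exponent $d$ is exact, and that every description of order $n$ can be replaced by an $\varepsilon$-centered one of order at most $(2+3/\varepsilon)^n$. Known lower bounds on descriptions, such as [7, 11], concern the order needed to represent a set at all. We know of no earlier bound that is imposed by the limit of the central path.

## 2 Preliminaries

The kernel of $Z(y)$ is constant on the relative interior of a face of $K$, and it is strictly larger on the relative boundary [12]. Hence this kernel is annihilated by $Z(y)$ on the whole affine hull of the face.

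We use the following results ([5] and [6, Theorems 2.1 and 3.1]).

**Theorem 2.1** *The central path converges to an optimal solution $(X^*,y^*,Z^*)$ that is maximally complementary: $y^*\in\operatorname{ri}\mathcal D^*$, and the range of $X^*$ contains the range of every optimal solution of (P). The compression of $X(\mu)/\mu=Z(\mu)^{-1}$ to the range of $Z^*$ converges as well.*

Let $\mathcal B$ and $\mathcal N$ be the ranges of $X^*$ and $Z^*$. Write $\mathcal V=\ker Z^*$ as an orthogonal sum $\mathcal B\oplus\mathcal T$. As in [6], the subscripts $B,N,T,V$ denote the corresponding diagonal blocks, and $U$ denotes the block with rows in $\mathcal N$ and columns in $\mathcal V$. The dimensions are $|B|,|N|,|T|$ and $\nu=|B|+|T|$. Define

$$W=\lim_{\mu\downarrow0}\big(Z(\mu)^{-1}\big)_N-(Z_N^*)^{-1},\qquad \delta=W\bullet Z_N^*.$$

Since $(Z^{-1})_N\succeq(Z_N)^{-1}$ for $Z\succ0$, we have $W\succeq0$. In the notation of [6], $W=(Z_N^*-F_N^*)^{-1}-(Z_N^*)^{-1}$. We extend $W$ by zeros to a matrix in $S^n$. Finally, let $\ell(y)=b^T(y^*-y)$, $\ell(\mu)=\ell(y(\mu))$ and $Z^a=Z(y^a)$.

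**Lemma 2.1** *For all $y\in\mathbb R^m$,*

$$X^*\bullet Z(y)=\ell(y),\qquad Z(\mu)^{-1}\bullet Z(y)=n+\frac{\ell(y)-\ell(\mu)}{\mu}.\tag{1}$$

*Moreover $\ell(\mu)/\mu\to\nu-\delta$, and for all $y$ in the affine hull of $\mathcal D^*$,*

$$\big((Z^*)^++W\big)\bullet Z(y)=|N|+\delta\le n,\qquad (Z^a)^+\bullet Z(y)=|N|.\tag{2}$$

**Proof:** Every feasible $X$ satisfies $X\bullet Z(y)=C\bullet X-b^Ty$. Together with $X^*\bullet Z^*=0$ and $X(\mu)\bullet Z(\mu)=n\mu$, this gives (1).

For optimal $y$, the second identity in (1) reads $(Z(\mu)^{-1})_N\bullet Z_N(y)=n-\ell(\mu)/\mu$. The right-hand side is at most $n$ and does not depend on $y$. For $y=y^*$ the left-hand side tends to $|N|+\delta$. This proves the limit and the first part of (2). The second part is the optimality condition for $y^a$. $\square$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $(Z_N^*)^{-1}Z_N^a$, and suppose that $y^*\ne y^a$. The point $y^*+\sigma(y^a-y^*)$ is optimal exactly when $1+\sigma(\lambda-1)\ge0$ for every eigenvalue $\lambda$. As $K$ is bounded, $\lambda_{\min}<1<\lambda_{\max}$. The points $y^+$ and $y^-$ correspond to $\sigma=1/(1-\lambda_{\min})$ and $\sigma=1/(1-\lambda_{\max})$. It follows that

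$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \lambda_{\min}(Z^a)^+\preceq(Z^*)^+\preceq\lambda_{\max}(Z^a)^+,\qquad \lambda_{\min}f(y^*)\le f(y^a)\le\lambda_{\max}f(y^*)\tag{3}$$

for every affine function $f$ that is nonnegative on $\mathcal D^*$. If $y^*=y^a$, then (3) is trivial.

## 3 Objectives with quadratic growth

In this section we impose conditions on $K$ and $b$ alone, and draw conclusions that hold for every description. The scaling by $\sqrt\mu$ used below is the one that underlies the analysis in [2].

Suppose that $(p,x,\ell)$ are affine coordinates on $\mathbb R^m$, the last of which is the function $\ell(y)$. We identify $p$ with $(p,0,0)$. A triple $(p,x,\ell)$ is called *admissible* if $p\in\operatorname{ri}\mathcal D^*$ and $(p,\tau x,\tau^2\ell)\in K$ for all small $\tau>0$.

**Assumption 3.1** *The affine hull of $\mathcal D^*$ is $\{x=0,\ \ell=0\}$, and $\|x\|^2\le c\,\ell$ on $K$ for some constant $c$. There is a nonempty open convex cone $\Gamma$ such that, for all $p\in\operatorname{ri}\mathcal D^*$ and $x\in\Gamma$, some triple $(p,x,\ell)$ is admissible.*

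In these coordinates a description has the form

$$Z(y)=Z(p)+G(x)+\ell H,$$

where $G$ is linear and $Z(p)$ annihilates $\mathcal V$. By (1),

$$X^*\bullet G(x)=0,\qquad X^*\bullet H=1,\qquad Z(\mu)^{-1}\bullet G(x)=0\qquad\text{for all }x.\tag{4}$$

**Lemma 3.1** *Let Assumption 3.1 hold.*

*(a) For $x\in\Gamma$, the matrix $G_V(x)$ is positive semidefinite with kernel $\mathcal B$. In particular, $G_V(x)$ annihilates $\mathcal B$ for all $x$.*

*(b) If $(p,x,\ell)$ is admissible and $\beta\in\mathcal B$, then $\beta^TG(x)Z(p)^+G(x)\beta\le\ell\,\beta^TH\beta$.*

**Proof:** For an admissible triple and small $\tau>0$ we have $\tau G_V(x)+\tau^2\ell H_V\succeq0$. Hence $G_V(x)\succeq0$ on $\Gamma$, and by (4) its kernel contains $\mathcal B$.

Conversely, let $0\ne\beta\in\mathcal V$ lie in this kernel for one $x\in\Gamma$. The linear function $\beta^TG(\cdot)\beta$ is nonnegative on the open set $\Gamma$ and has a zero there, so it vanishes identically. Thus $\beta^TZ(y)\beta=\ell(y)\,\beta^TH\beta$, and $\beta^TH\beta>0$ by Assumption 1.2. The matrix $X=\beta\beta^T/(\beta^TH\beta)$ satisfies $X\bullet Z(y)=\ell(y)$ for all $y$, so it is optimal for (P). Theorem 2.1 gives $\beta\in\mathcal B$. The last claim of (a) follows by linearity.

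For (b), let $g=-Z(p)^+G(x)\beta$. Then

$$0\le(\beta+\tau g)^TZ(p,\tau x,\tau^2\ell)(\beta+\tau g)=\tau^2\big(\ell\,\beta^TH\beta-\beta^TG(x)Z(p)^+G(x)\beta\big)+O(\tau^3).\qquad\square$$

Since $\ell(\mu)=O(\mu)$, the vector $x(\mu)/\sqrt\mu$ is bounded. We fix a sequence $\mu\downarrow0$ along which it converges, and call the limit $\bar x$.

**Lemma 3.2** *Let Assumption 3.1 hold. Then*

$$W=(Z^*)^+G(\bar x)X^*G(\bar x)(Z^*)^+\qquad\text{and}\qquad\delta\ge|T|/2.\tag{5}$$

**Proof:** Write $Z=Z(\mu)$ and $G=G(x(\mu))$, and take all limits along the chosen sequence. Block inversion gives

$$(Z^{-1})_N=Z_N^{-1}+Z_N^{-1}Z_U(Z^{-1})_VZ_U^TZ_N^{-1},\qquad (Z^{-1})_U=-Z_N^{-1}Z_U(Z^{-1})_V.$$

Here $Z_U/\sqrt\mu\to G_U(\bar x)$ and $\mu(Z^{-1})_V\to X_V^*$. This proves the formula for $W$, and also shows that $(Z^{-1})_U\bullet G_U\to-\delta$. Moreover $(Z^{-1})_N\bullet G_N\to0$. Since $Z^{-1}\bullet G=0$ by (4), we obtain $(Z^{-1})_V\bullet G_V\to2\delta$.

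By Lemma 3.1(a), the only nonzero block of $G_V$ is $G_T=Z_T-\ell(\mu)H_T$. Therefore

$$(Z^{-1})_V\bullet G_V=(Z^{-1})_T\bullet Z_T-\frac{\ell(\mu)}{\mu}X_T(\mu)\bullet H_T.$$

The first term is at least $|T|$, because $(Z^{-1})_T\succeq Z_T^{-1}$. The second tends to zero, because $X_T^*=0$. $\square$

## 4 Examples

We give two examples. In the first, redundant constraints move the limit point to the analytic center. In the second, no description does this for all objectives.

**Example 1:** Consider Example 1 of [6], with the bound $y_3\le1$ added for compactness:

$$\max\left\{-y_3:\ \begin{bmatrix}y_3&y_2\\y_2&y_1\end{bmatrix}\succeq0,\ \ y_1\le1,\ \ y_2\ge0,\ \ y_3\le1\right\}.$$

Here $y_1^*=3/5$ and $y_1^a=1/2$. Append nine copies of each of the redundant constraints

$$\begin{bmatrix}y_3&y_2\\y_2&3-2y_1\end{bmatrix}\succeq0,\qquad 1+2y_1\ge0.$$

By symmetry we still have $y_1^a=1/2$. With $\rho=y_2^2/y_3$, the function maximized by $y(\mu)$ is the sum of a function of $y_3$ and

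$$\ln(y_1-\rho)+\ln(1-y_1)+\tfrac12\ln\rho+9\ln(3-2y_1-\rho)+9\ln(1+2y_1).$$

This expression is concave, and it is stationary at $y_1=1/2$, $\rho=1/14$. Hence $y_1(\mu)=1/2$ for all $\mu$, and $y^*=y^a$. $\square$

**Example 2:** In the variables $(t,\xi_1,\xi_2,u)$ put $\ell_{1,2}=u\pm\xi_1$ and $\ell_{3,4}=u\pm\xi_2$. Let $K_{\rm h}\subset\mathbb R^4$ be defined by

$$\begin{bmatrix}t&u\\u&\ell_i\end{bmatrix}\succeq0\quad(i=1,2),\qquad\begin{bmatrix}1-t&u\\u&\ell_i\end{bmatrix}\succeq0\quad(i=3,4).$$

These constraints imply $|\xi_1|,|\xi_2|\le u\le t\le1$, and they hold strictly at $(\frac12,0,0,\frac14)$. All four functions $\ell_i$ attain their minimum on the same segment, given by $0\le t\le1$ and $\xi_1=\xi_2=u=0$. $\square$

**Theorem 4.1** *For every description of $K_{\rm h}$ of order $n$, at least one of the four problems of minimizing $\ell_i$ has $\kappa\ge1+1/(10n)$.*

**Proof:** For $i=1,2$, Assumption 3.1 holds with $p=t$, $x=(\xi_2,u)$, $\ell=\ell_i$ and $\Gamma=\{|\xi_2|<u\}$. Indeed, $\|x\|^2\le2u^2\le2\ell$ on $K_{\rm h}$, and $(t,x,u^2/t)$ is admissible for $0<t<1$ and $x\in\Gamma$. The cases $i=3,4$ follow from the symmetry that exchanges $t$ with $1-t$ and $\xi_1$ with $\xi_2$.

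The four problems share $\mathcal V$, $\nu$ and the analytic center $t^a$. Let $r_i$ be the value of $|B|$ for the $i$-th problem. By Lemma 3.1(a), the polynomial $\det Z_V(y)$ is divisible by $\ell_i^{r_i}$. It is nonzero and has degree at most $\nu$, so $r_1+r_2+r_3+r_4\le\nu$.

Choose $i\in\{1,2\}$ and $i'\in\{3,4\}$ with $r_i+r_{i'}\le\nu/2$, and put $g_i=(\nu-r_i)/(\nu+r_i)$. The function $(1-s)/(1+s)$ is convex and decreasing for $s\geq0$, so $g_i+g_{i'}\ge6/5$. Hence $g_i\ge\frac65t^a$ or $g_{i'}\ge\frac65(1-t^a)$. By symmetry we may assume the former, and we consider the $i$-th problem from now on. Lemma 3.2 gives $\delta\ge(\nu-r_i)/2\ge1/2$, and therefore $\nu-\delta\le\delta/g_i$.

The vector $\bar x=(\bar\xi_2,\bar u)$ lies in the closure of $\Gamma$. The constraint $u^2\le t\ell$ and Lemma 2.1 give $\bar u^2\le t^*(\nu-\delta)$. By Lemma 3.1(b), (4) and continuity,

$$X^*\bullet\big(G(\bar x)Z(t)^+G(\bar x)\big)\le\bar u^2/t\qquad(0<t<1).$$

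By (5), $\delta$ is the Frobenius inner product of the matrices

$$Z(t)^{1/2}(Z^*)^+G(\bar x)(X^*)^{1/2}\qquad\text{and}\qquad(Z(t)^+)^{1/2}G(\bar x)(X^*)^{1/2}.$$

The Cauchy–Schwarz inequality yields $\delta^2\le(W\bullet Z(t))\,\bar u^2/t$. Let $Z_1$ be the value of $Z$ at the endpoint $t=1$. Letting $t\uparrow1$, and using $t^*\le\kappa t^a$ from (3), we get

$$W\bullet Z_1\ge\frac{\delta g_i}{t^*}\ge\frac{6\delta}{5\kappa}.$$

By (2) and (3) we also have $(Z^*)^+\bullet Z_1\ge|N|/\kappa$. Adding these bounds and using (2) gives $\kappa(|N|+\delta)\ge|N|+6\delta/5$. Hence $\kappa\ge1+\delta/(5n)\ge1+1/(10n)$. $\square$

## 5 An exponential lower bound

We now construct a set for which approximate centering is already expensive. Its variables are $u_0$, which forms *level* $0$, and the triples $(u_j,v_j,w_j)$, which form the levels $j=1,\dots,d$. Put $r_j=(u_{j-1},v_j,w_j)^T$ and

$$K_d=\big\{y\in\mathbb R^{3d+1}:\ u_0\ge0,\ \ \|r_j\|\le u_j,\ \ u_j^2\le w_j\ \ (j=1,\dots,d)\big\}.$$

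This set is described by the block $u_0$ and the blocks

$$\begin{bmatrix}u_j&r_j^T\\r_j&u_jI_3\end{bmatrix},\qquad\begin{bmatrix}1&u_j\\u_j&w_j\end{bmatrix}\qquad(j=1,\dots,d),\tag{6}$$

of total order $6d+1$. It is compact, since $u_j^2\le w_j\le u_j$ and every variable of level at most $j$ is bounded in absolute value by $u_j$. The point $y^0$ with $u_j=2^{j-d-2}$, $v_j=0$, $w_j=u_j/2$ is strictly feasible.

For $0\le j\le d$, consider the face $E_j=\{y\in K_d:u_j=0\}$. If we set the levels $0,\dots,j$ of $y^0$ to zero, all constraints of the higher levels remain strict. So this point lies in $\operatorname{ri}E_j$, and the affine hull of $E_j$ is the subspace on which the levels $0,\dots,j$ vanish.

Fix an arbitrary description $Z$ of $K_d$, of order $n$. Let $\nu_j$ be the dimension of the kernel of $Z$ on $\operatorname{ri}E_j$. Then $\nu_0\ge1$ and $\nu_d\le n$. We will show that the numbers $\nu_j$ grow geometrically if $Z$ is $\varepsilon$-centered.

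Fix $j\ge1$. Let $x'$ collect the variables of the levels below $j$, and let $\eta$ collect those of the levels above $j$. For small $\theta>0$ define

$$t=u_j,\qquad z=w_j\cos\theta-v_j\sin\theta,\qquad \ell=u_j-v_j\cos\theta-w_j\sin\theta,$$

and put $p=(\eta,t)$ and $x=(x',z)$. The constraints of level $j$ become

$$t\ge0,\qquad u_{j-1}^2+z^2\le\ell(2t-\ell),\qquad t^2\le(t-\ell)\sin\theta+z\cos\theta.\tag{7}$$

We consider the problem of minimizing $\ell$. Its optimal set is given by $x=0$, $\ell=0$, $0\le t\le\sin\theta$ and the constraints of the higher levels, which involve only $p$. Let $\eta^0$ be the $\eta$-part of $y^0$. For small $\theta$, the points $(\eta^0,t)$ with $0\le t\le\sin\theta$ are optimal, and

$$p_\theta=(\eta^0,\tfrac12\sin\theta)\in\operatorname{ri}\mathcal D^*.$$

On $K_d$ we have

$$\|x\|^2\le3d\,(u_{j-1}^2+z^2)\le6d\,t\ell.\tag{8}$$

Let $\Gamma$ consist of all $(x',z)$ for which $x'$ is a positive multiple of an interior point of $K_{j-1}$, where $K_0=[0,\infty)$. By (7), the triple $(p,x,\|x\|^2/t)$ is admissible for $p\in\operatorname{ri}\mathcal D^*$ and $x\in\Gamma$. Thus Assumption 3.1 holds, with a cone $\Gamma$ that does not depend on $\theta$.

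We may write

$$Z(y)=Z(\eta,0)+tD+G(x)+\ell H,$$

where $Z(\eta,0)$ is independent of $\theta$, while $D$, $G$ and $H$ are trigonometric polynomials in $\theta$. Put $\hat Z=Z(\eta^0,0)$. This matrix has rank $n-\nu_j$, and its range contains the range of every $Z(\eta,0)$. Below, $c$ and the constants implied by $O(\cdot)$ may depend on the description, but not on $\theta$.

**Lemma 5.1** *One has $|T|\ge\nu_{j-1}$.*

**Proof:** Let $\mathcal K$ be the kernel of $Z$ on $\operatorname{ri}E_{j-1}$. It is annihilated by $Z(y)$ whenever $x'=0$. Hence $\mathcal K\subseteq\mathcal V$, and $H$ annihilates $\mathcal K$. If $\beta\in\mathcal K\cap\mathcal B$, then Lemma 3.1(a) gives $\beta^TZ(y)\beta=0$ for all $y$, so $\beta=0$. Thus $\nu_{j-1}+|B|\le\nu$. $\square$

The next lemma is the key step. The affine function $W\bullet Z(p)$ takes the value $\delta$ at $y^*$, and the lemma shows that it nearly vanishes at $t=0$. In Example 1, the redundant constraints made this function constant on the optimal set. Here that is ruled out, because a meromorphic function has no pole of order one half.

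**Lemma 5.2** *One has $W\bullet Z(\eta^*,0)=O(\theta)$ as $\theta\downarrow0$.*

**Proof:** Let $\Pi_B$ and $\Pi_V$ be the orthogonal projections onto $\mathcal B$ and $\mathcal V$, and define

$$Y(\theta,x)=\hat Z^{1/2}Z(p_\theta)^+G(x)\Pi_B.$$

We first show that

$$\|Y(\theta,x)\|\le c\|x\|\qquad\text{for all $x$ and all small }\theta>0.\tag{9}$$

The point $p_\theta$ is the midpoint of the feasible points $(\eta^0,0)$ and $(\eta^0,\sin\theta)$, so $\hat Z\preceq2Z(p_\theta)$. For $x\in\Gamma$ and a unit vector $\beta\in\mathcal B$, Lemma 3.1(b) gives

$$\|Y(\theta,x)\beta\|^2\le2\beta^TG(x)Z(p_\theta)^+G(x)\beta\le\frac{4\|x\|^2\|H\|}{\sin\theta}.$$

Thus $Y(\theta,x)=O(\theta^{-1/2})$ for each fixed $x\in\Gamma$.

Call a matrix function of small $\theta>0$ meromorphic if its entries extend to meromorphic functions near $\theta=0$. If a symmetric matrix $F$ is meromorphic, then so is $F^+$. Indeed, each minor of $F$ either vanishes identically or is nonzero for all small $\theta>0$. So a fixed set of columns forms a basis matrix $F_1$ for the range, and $F^+=F_1(F_1^TFF_1)^{-1}F_1^T$.

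It follows that $Z(p_\theta)^+$ and $\Pi_V=I-Z(p_\theta)Z(p_\theta)^+$ are meromorphic. For a fixed $x\in\Gamma$ and $F=\Pi_VG(x)\Pi_V$, Lemma 3.1(a) gives $\Pi_B=\Pi_V-FF^+$. Hence $Y(\cdot,x)$ is meromorphic. Being $O(\theta^{-1/2})$, it has no pole at $0$, and so it is bounded. Since $Y$ is linear in $x$ and $\Gamma$ contains a basis, (9) follows.

Next we pass from $p_\theta$ to the limit point $p^*=(\eta^*,t^*)$. By (2), $Z(p_\theta)\preceq nZ^*$. So $(np^*-p_\theta)/(n-1)$ is feasible, and the number $\gamma=\sin\theta/(2t^*)$ is at most $n$. The matrix

$$Z(p_\theta)-\gamma Z^*=\hat Z-\gamma Z(\eta^*,0)$$

is bounded, and its range lies in that of the fixed matrix $\hat Z$. It therefore equals $\hat Z^{1/2}\Lambda\hat Z^{1/2}$ with $\Lambda=O(1)$. Since $Z^*$ and $Z(p_\theta)$ have the same range,

$$\hat Z^{1/2}(Z^*)^+=\hat Z^{1/2}(Z^*)^+Z(p_\theta)Z(p_\theta)^+=\big(\gamma I+\hat Z^{1/2}(Z^*)^+\hat Z^{1/2}\Lambda\big)\hat Z^{1/2}Z(p_\theta)^+.$$

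The factor in parentheses is bounded, because $(Z^*)^+\bullet\hat Z\le n$ by (2). From (5) and (9) we obtain

$$W\bullet\hat Z=\big\|\hat Z^{1/2}(Z^*)^+G(\bar x)\Pi_B(X^*)^{1/2}\big\|_F^2\le c\,\|\bar x\|^2\operatorname{trace}X^*.$$

The trace is bounded, since $X^*\bullet Z(y^0)=\ell(y^0)$ is bounded and $Z(y^0)\succ0$. By (8) and Lemma 2.1, $\|\bar x\|^2\le6dn\sin\theta$. Hence $W\bullet\hat Z=O(\theta)$. The lemma follows from $-c\hat Z\preceq Z(\eta^*,0)\preceq c\hat Z$. $\square$

We now compare the limit point with the analytic center.

**Lemma 5.3** *Let $k=\nu_j-\nu$. Then $k+\delta-c\theta\le\kappa\,(k+c\theta)$ for all small $\theta>0$.*

**Proof:** Split $\mathcal N$ orthogonally into the range $\mathcal R$ of $\hat Z$ and a subspace $\mathcal S$ of dimension $k$. For $p=(\eta,t)\in\operatorname{ri}\mathcal D^*$,

$$Z_N(p)=\begin{bmatrix}Z_R(\eta,0)+tD_R&tD_{RS}\\tD_{SR}&tD_S\end{bmatrix}\succ0.$$

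Put $Q=D_{RS}D_S^{-1}D_{SR}\succeq0$. The Schur complement of $tD_S$ is $\Sigma=Z_R(\eta,0)+t(D_R-Q)$. Thus $\det Z_N=t^k\det D_S\det\Sigma$ and $\Sigma^{-1}=(Z_N^{-1})_R$. Differentiating $\ln\det Z_N$ with respect to $t$ gives

$$tZ(p)^+\bullet D=k+t\,(Z_N^{-1})_R\bullet(D_R-Q).$$

Choose $c_0>0$, independent of $\theta$, such that $D_R\preceq c_0\hat Z_R$. Let $J\succeq0$ be the matrix $c_0\hat Z_R-D_R+Q$, extended by zeros. Then

$$\varphi(p):=tZ(p)^+\bullet J=k-tZ(p)^+\bullet D+c_0\,tZ(p)^+\bullet\hat Z.$$

By (2) we have $(Z^a)^+\bullet D=0$ and $(Z^a)^+\bullet\hat Z=|N|$. Hence $\varphi(p^a)\le k+c_0n\theta$.

Also by (2), $(Z^*)^+\bullet D=-W\bullet D$. With Lemma 5.2 this gives

$$\varphi(p^*)\ge k+t^*W\bullet D=k+\delta-W\bullet Z(\eta^*,0)\ge k+\delta-c\theta.$$

Finally, (3) gives $t^*\le t^a/\lambda_{\min}$ and $(Z^*)^+\bullet J\le\lambda_{\max}(Z^a)^+\bullet J$. Therefore $\varphi(p^*)\le\kappa\varphi(p^a)$. $\square$

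**Theorem 5.1** *Let $d\ge1$. The set $K_d$ has no $0$-centered description. For $\varepsilon>0$, every $\varepsilon$-centered description of $K_d$ has order*

$$n\ge\Big(1+\frac1{2\varepsilon}\Big)^d.$$

**Proof:** Let $Z$ be $\varepsilon$-centered, with $\varepsilon\ge0$. For each $j$, Lemma 5.3 gives $\delta\le\varepsilon k+O(\theta)$. By Lemmas 3.2 and 5.1 we have $\delta\ge\nu_{j-1}/2$. Since $\nu\ge|T|\ge\nu_{j-1}$, we also have $k\le\nu_j-\nu_{j-1}$. Letting $\theta\downarrow0$ we obtain

$$\tfrac12\nu_{j-1}\le\varepsilon(\nu_j-\nu_{j-1})\qquad(j=1,\dots,d).$$

As $\nu_0\ge1$, this is impossible for $\varepsilon=0$. For $\varepsilon>0$ it gives $n\ge\nu_d\ge(1+1/(2\varepsilon))^d$. $\square$

The theorem applies to large $\varepsilon$ as well. Solving its inequality for $\varepsilon$ gives the following.

**Corollary 5.1** *Every description of $K_d$ of order $n$ satisfies*

$$\sup_b\kappa(b)\ge1+\frac1{2(n^{1/d}-1)}.$$

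*If $n$ is bounded by a polynomial in $d$, the right-hand side is $\Omega(d/\ln d)$.*

## 6 Upper bounds by redundant constraints

In this section we show that the lower bound has the right form. As in [3], we repeat constraints with geometrically growing multiplicities. Both constructions rest on one estimate.

**Lemma 6.1** *Let $q>0$ and $0\le\gamma\le q$. Suppose that $(Z^*)^+\bullet Z(y)\le|N|+\gamma$ on $\mathcal D^*$, and that $\dim\ker Z_N(y)\ge q$ on the relative boundary of $\mathcal D^*$. Then $\kappa\le1+3\gamma/q$.*

**Proof:** We may assume $y^*\ne y^a$. Let $\lambda_i$ be the eigenvalues of $(Z_N^*)^{-1}Z_N^a$. The first hypothesis, applied at $y^+$, gives $\sum(\lambda_i-1)\le\gamma(1-\lambda_{\min})$. By (2), $\sum(1/\lambda_i-1)=0$. Adding these, we get

$$\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\gamma(1-\lambda_{\min}).\tag{10}$$

The second hypothesis, applied at $y^+$ and $y^-$, shows that $\lambda_{\min}$ and $\lambda_{\max}$ have multiplicity at least $q$. Write $\lambda_{\min}=1/(1+\alpha)$, $\lambda_{\max}=1+\alpha'$ and $g=\gamma/q\le1$. Then (10) implies

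$$\frac{\alpha^2}{1+\alpha}+\frac{\alpha'^2}{1+\alpha'}\le\frac{g\alpha}{1+\alpha}.$$

Hence $\alpha\le g$ and $\alpha'^2/(1+\alpha')\le\alpha(g-\alpha)\le g^2/4\le g^2/(1+g)$, so $\alpha'\le g$. Thus $\kappa\le(1+g)^2\le1+3g$. $\square$

**Theorem 6.1** *If a compact set $K$ has a description of order $n$, then for every $\varepsilon>0$ it has an $\varepsilon$-centered description of order at most $(2+3/\varepsilon)^n$.*

**Proof:** Let $Z^{[k]}$ be the $k$-th additive compound of $Z$. This symmetric matrix of order $\binom nk$ depends linearly on $Z$, and its eigenvalues are the sums of $k$ eigenvalues of $Z$ with distinct indices [4]. In particular $Z^{[1]}=Z$.

Put $L=\lceil3/\varepsilon\rceil$, and let $\tilde Z$ be block diagonal, with $L^{k-1}$ copies of $Z^{[k]}$ for $k=1,\dots,n$. Then $\tilde Z$ is a description of $K$. If $Z(y)\succeq0$ has nullity $r$, then $\tilde Z(y)$ has nullity

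$$f(r)=\sum_{k\ge1}L^{k-1}\binom rk=\frac{(1+L)^r-1}{L}.$$

The order of $\tilde Z$ is $f(n)\le(2+3/\varepsilon)^n$.

Given $b$, let $r$ be the nullity of $Z$ on $\operatorname{ri}\mathcal D^*$. We apply Lemma 6.1 to $\tilde Z$. By (2) we may take $\gamma=f(r)$. On the relative boundary of $\mathcal D^*$ the nullity of $Z$ is at least $r+1$, so we may take $q=f(r+1)-f(r)=(1+L)^r\ge L\gamma$. Hence $\kappa\le1+3/L\le1+\varepsilon$. $\square$

For $K_d$ this theorem gives the exponent $6d+1$. A direct construction attains the exponent of Theorem 5.1.

**Theorem 6.2** *For $0<\varepsilon\le1$, the least order $n(d,\varepsilon)$ of an $\varepsilon$-centered description of $K_d$ satisfies*

$$\Big(1+\frac1{2\varepsilon}\Big)^d\le n(d,\varepsilon)\le12\Big\lceil\frac{18}{\varepsilon}\Big\rceil^d.$$

**Proof:** Only the upper bound remains to be proved. We call the two blocks in (6) the cone block and the parabola block of level $j$. Let $M=\lceil18/\varepsilon\rceil$. Take the block $u_0$ once, and each block of level $j$ exactly $M^j$ times. The levels $0,\dots,j$ then have total order at most $12M^j$.

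Fix $b$ such that $\mathcal D^*$ is not a single point, and let $i$ be the least index with $u_i^*>0$. The levels below $i$ vanish on $\mathcal D^*$. At a relative boundary point of $\mathcal D^*$, some block of level at least $i$ therefore loses rank. So we may take $q=M^i$ in Lemma 6.1. By (2), it suffices to prove

$$W\bullet(Z^*-Z(y))\le6M^{i-1}\qquad(y\in\mathcal D^*),\tag{11}$$

for then $\kappa\le1+18/M\le1+\varepsilon$.

The matrices $W$ and $X^*$ are block diagonal, and both vanish on the blocks that are nonsingular at $y^*$. Blocks that are constant on $\mathcal D^*$ do not contribute to (11). If the block $u_0$ or a parabola block is singular at $y^*$, then it is constant on $\mathcal D^*$, since its kernel determines its entries.

It remains to consider a cone block, of level $j\ge i$, that is singular and not constant on $\mathcal D^*$. Its kernel at $y^*$ is spanned by $(1,-e)$ for a unit vector $e$, and $r_j=u_je$ on $\mathcal D^*$. So $u_j$ is not constant on $\mathcal D^*$, and the parabola block of level $j$ is nonsingular at $y^*$.

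Along the central path write $u=u_j(\mu)$, $r=r_j(\mu)$ and $r^\perp=r-(e^Tr)e$, so that $r^\perp\to0$. The cone block has determinant $u^2(u^2-\|r\|^2)$. Differentiating its logarithm, we find that the inverse of the block has inner product

$$\frac{2u_j^*}{u}+\frac{2u_j^*(u-e^Tr)}{u^2-\|r\|^2}=\frac{2u_j^*}{u}+\frac{2u_j^*}{u+e^Tr}\Big(1+\frac{\|r^\perp\|^2}{u^2-\|r\|^2}\Big)$$

with the corresponding block of $Z^*$, which has rank $3$. Hence each copy of the cone block contributes

$$\omega_j=\lim_{\mu\downarrow0}\frac{\|r^\perp\|^2}{u^2-\|r\|^2}$$

to $W\bullet Z^*$. Together, the copies contribute at most $M^j\omega_j$ to the left-hand side of (11).

To bound $\omega_j$ we choose a displacement $h$ of $y$, depending on $\mu$. It changes $r_j$ by $r^\perp$, and it fixes $u_j$ and all higher levels. Its part in the lower levels is specified below. If $\Delta Z$ is the resulting change of $Z$, then (1) gives

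$$Z(\mu)^{-1}\bullet\Delta Z=X^*\bullet\Delta Z/\mu.\tag{12}$$

The blocks of level $j$ contribute $-2M^j\omega_j+o(1)$ to the left-hand side. They contribute nothing to the right-hand side, because $e^Tr^\perp=0$ and the parabola block is nonsingular at $y^*$. The higher blocks do not change.

Suppose first that $j>i$. Then $e_1>0$, so $u_{j-1}=e_1u_j$ is not constant on $\mathcal D^*$. Choose $y\in\mathcal D^*$ with $u_{j-1}\ne u_{j-1}^*$. In the lower levels let $h$ agree with $\sigma(y-y^*)$, where $\sigma$ is chosen so that $u_{j-1}$ changes by $r_1^\perp$. Then $\sigma\to0$. The lower blocks contribute nothing to the right-hand side of (12), by complementarity. They contribute $O(\sigma)$ to the left-hand side, since by (1) the nonnegative block terms of $Z(\mu)^{-1}\bullet Z(y)$ and $Z(\mu)^{-1}\bullet Z^*$ are at most $n$. Hence $\omega_j=0$.

Suppose now that $j=i$. Then $e_1=0$ and $r_1^\perp=u_{j-1}(\mu)$. In the lower levels let $h$ agree with $y(\mu)$, so that $\Delta Z=Z(\mu)-Z^*$ on the lower blocks. These blocks make a nonnegative contribution to the right-hand side of (12). Their contribution to the left-hand side is at most their total order. Hence $2M^i\omega_i\le12M^{i-1}$. This proves (11). $\square$

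## 7 Concluding remarks

The convergence theorem of [6] for convex quadratic constraints does not extend to sets defined by hyperbolic or second-order cone constraints, however these sets are written as linear matrix inequalities. The set $K_1$ shows that a single second-order cone constraint, added to one linear and one convex quadratic constraint, is enough to prevent this. For compact sets, approximate centering is always possible. By Theorems 5.1 and 6.1, the order that it requires in the worst case, over all sets described in order $n\geq7$, lies between $(1+1/(2\varepsilon))^{\lfloor(n-1)/6\rfloor}$ and $(2+3/\varepsilon)^n$.

We end with three remarks on the scope of these results.

- The exponential bound concerns the distance relative to the optimal set, and it uses optimal sets that become thin as $\theta\downarrow0$. The Euclidean distance is cheaper to reduce. If we append $M$ copies of the constraint for a ball that contains $K$ in its interior, then (10) holds with $\gamma$ equal to the original order $n$. Strong concavity of the ball's barrier then gives $\|y^*-y^a\|=O(\sqrt{n/M})$, with a constant that depends on the ball. In Theorem 4.1, by contrast, the optimal set is one fixed unit segment.

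- Our descriptions use only the original variables. The proofs do not cover formulations with auxiliary variables, in which $K$ is a projection of the feasible set. We do not know whether these can always restore convergence to the analytic center.

- Both $K_{\rm h}$ and $K_1$ lie in $\mathbb R^4$. We have not determined whether a set in $\mathbb R^3$ can fail to have a $0$-centered description.
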